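# Matrix-free product-convolution approximation that competes with the best box partition, with polylogarithmic oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alger, Rao, Myers, Bui-Thanh and Ghattas bounded the Frobenius error of a product-convolution approximation by the local failure of translation invariance, measured on whichever grid their refinement produces. We give a randomized matrix-free scheme that competes with their bound on the best grid, and with higher-order expansions.

For any real operator on a box of $N$ points in $\mathbb Z^d$, the expected squared error is at most $1+\varepsilon$ times that of the best expansion whose weights are polynomials of fixed degree on $k$ boxes, plus $\eta$ times the initial squared error. The boxes are unknown to the scheme. It adds $O(k\log^dN\log(2/\eta))$ impulse responses and terms, and uses $O(\log N)$ adjoint products per impulse response. The constants depend on $d$, on the degree, and exponentially on $1/\varepsilon$. A multilevel variant is polynomial in $1/\varepsilon$, at the price of more logarithms.

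Some restriction on the weights is necessary. On a cube, for fixed dimension, fixed $\varepsilon$ and fixed $\eta\le1/4$, competing with all $k$-term expansions takes $\sqrt{kN}$ products, up to logarithmic factors.

## 1. Introduction

We study the approximation of an operator $A:l^2(\Omega)\to l^2(\Omega)$, on a box $\Omega\subset\mathbb Z^d$, by a product-convolution operator

$$Bf=\sum_{j=1}^k\psi_j*(\omega_j\cdot f),\qquad B[y,x]=\sum_{j=1}^k\psi_j[y-x]\,\omega_j[x].\tag{1.1}$$

The number of terms is the *convolution rank*. The operator $A$ is available only through products of $A$ and $A^*$ with vectors.

Alger et al. [1] bisect $\Omega$ recursively into a grid $\mathcal G$ of cells and interpolate the impulse responses at the cell corners, which they call sample points. Their main result [1, Theorem 5] bounds the error by $\|F_{\mathcal G}\|$, where

$$F_{\mathcal G}[y,x]=\max_p\big|A[y-x+p,p]-A[y,x]\big|.\tag{1.2}$$

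The maximum runs over the sample points $p$ near $x$ for which $y-x+p\in\Omega$. The points near $x$ include the corners of every leaf cell containing $x$.

This bound is free of boundary artifacts. However, it is of first order, and it does not compare the computed grid with the best one. Here we address both points with a different choice of sample points and weights.

Section 2 describes the scheme and Section 3 its use. Section 4 proves the error bounds, Section 5 gives hard examples, and Section 6 concludes.

### 1.1. Overview of results

Let $\mathcal B_{k,m}$ be the set of operators (1.1), with any number of terms, whose weights $\omega_j$ are polynomials of degree less than $m$ in each variable on each box of a common partition of $\Omega$ into at most $k$ boxes. The partition and the kernels $\psi_j$ are arbitrary. Put

$$\beta_{k,m}=\min_{B\in\mathcal B_{k,m}}\|A-B\|.$$

Lemma 5 shows that $\beta_{k,m}\le\|F_{\mathcal G}\|$ for *every* grid $\mathcal G$ with at most $k$ sample points.

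Start our scheme from the sample points of any grid $\mathcal G_0$, for instance the corners of $\Omega$. Theorem 6 shows that, after $C(d,\varepsilon)\,k\,m^{2d}\log^dN\log(2/\eta)$ further impulse responses,

$$
\begin{aligned}
\mathbb E\|\widetilde A-A\|^2&\le(1+\varepsilon)\,\beta_{k,m}^2+\eta\,\|F_{\mathcal G_0}\|^2\\
&\le(1+\varepsilon)\min_{\mathcal G}\|F_{\mathcal G}\|^2+\eta\,\|F_{\mathcal G_0}\|^2,
\end{aligned}\tag{1.3}
$$

where the minimum is over grids with at most $k$ sample points. No smoothness of $A$ is assumed. The output has the form (1.1), with at most $2^d$ terms per impulse response. One run satisfies (1.3) for all $k$ and $m$ that its budget allows.

Our constant $C(d,\varepsilon)$ is $e^{O(d^2/\varepsilon)}$. The exponential dependence on $1/\varepsilon$ disappears if an extra factor $(2^d-1)^2$ in front of $\beta_{k,m}^2$ is accepted.

Two further results complement this one.

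- With a multilevel output, the factor $1+\varepsilon$ costs only $\mathrm{poly}(1/\varepsilon)$ and more logarithms. The comparison operator $B$ may then be arbitrary, and the cost is proportional to an explicit quantity $\Delta(B)$ (Theorem 7).
- One cannot replace $\mathcal B_{k,m}$ by all operators of convolution rank $k$ at comparable cost. On a cube, with $\eta=1/4$, that task needs $\Omega_d(\sqrt{kN})$ products, and this is sharp up to logarithms (Theorem 8).

The stronger guarantee has a price. A grid with $k$ points costs only $k$ impulse responses in [1], whereas we oversample by a polylogarithmic factor. We also use more adjoint products than impulse responses, and our bounds hold in expectation.

### 1.2. Existing work

#### 1.2.1. Convolution interpolation

Escande and Weiss [10] view (1.1) as low-rank approximation of the matrix of impulse responses. They obtain optimal rates on Sobolev classes, and optimal expansions by the SVD, when that whole matrix is available. Bigot, Escande and Weiss [5] estimate operators from scattered impulse responses under smoothness assumptions. Later matrix-free methods for Hessians include [2, 12]. We know of no earlier matrix-free guarantee relative to the best partition at a cost polylogarithmic in $N$.

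#### 1.2.2. Low-rank approximation

Sampling columns in proportion to their squared residuals is the adaptive sampling of Deshpande and Vempala [8]. We follow Chen, Epperly, Tropp and Webber [7] in bounding the expected residual in the semidefinite order. Sharper results for a single complete matrix appear in [9].

On a box, different impulse responses are defined on different sets, so the matrix has missing entries. Musco, Musco and Woodruff [15] obtain additive-error bounds for such masked problems by partitioning the mask into rectangles, given access to the entries. Our dyadic windows are a partition of this kind. The new step in Proposition 3 is that one sequence of samples serves all windows at once.

#### 1.2.3. Structured approximation from products

Our last step fits each column in a known subspace from a Gaussian sketch. This is the method of Amsel et al. [4], in the form given by Gallmeier and Otto [11]. They take the subspaces as given, while our main task is to find them.

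For a finite family $\mathcal F$, near-optimal approximation is possible with $\widetilde O(\sqrt{\log|\mathcal F|})$ products [3]. A parameter count then suggests the order $\sqrt{kN}$ for (1.1). The main point of Theorem 8 is that the boundary makes this order necessary.

### 1.3. Setting and notation

Scalars are real and arithmetic is exact. Let $\Omega=\prod_{i=1}^d\{0,\dots,n_i-1\}$, and set

$$N=|\Omega|\ge2,\qquad n=\max_in_i,\qquad\Lambda=\lfloor\log_2n\rfloor+1.$$

Note that $\sum_{\ell\le n}1/\ell\le\Lambda$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Throughout, $\varepsilon,\eta\in(0,1]$.

Define $T[\xi,x]=A[x+\xi,x]$ if $x+\xi\in\Omega$, and $T[\xi,x]=0$ otherwise. The impulse response at $p$ is $\varphi_p=T[\cdot,p]$, and it costs one product with $A$. We define $T_B$ from an operator $B$ in the same way.

An *orthant* is a product $\Gamma=\prod_i\Gamma_i$ in which each $\Gamma_i$ is either $\mathbb Z_{\ge0}$ or $\mathbb Z_{<0}$. For $p,x\in\Omega$, write $p\le_\Gamma x$ if $p_i\le x_i$ for the factors of the first kind and $p_i\ge x_i$ for the others. Then

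$$p\le_\Gamma x,\quad\xi\in\Gamma,\quad x+\xi\in\Omega\quad\Longrightarrow\quad p+\xi\in\Omega,\tag{1.4}$$

because $p_i+\xi_i$ lies between $p_i$ and $x_i+\xi_i$.

## 2. The randomized product-convolution approximation

We approximate each $\varphi_x$ by pieces of sampled impulse responses. New sample points are drawn where the estimated error is large.

### 2.1. Windows

A *window system* assigns to each $x\in\Omega$ a family $\mathcal J(x)$ of at most $L$ disjoint nonempty subsets of $\Omega-\Omega$ that cover $\Omega-x$. For a window $J$, put

$$I_J=\{x:J\in\mathcal J(x)\},\qquad Q_J=\{p:J\subset J'\text{ for some }J'\in\mathcal J(p)\}\supset I_J.$$

We mainly use two systems.

- **Orthant windows** are the nonempty sets $\Gamma\cap(\Omega-x)$. Here $L=2^d$.
- **Dyadic windows** are obtained by splitting each factor of $\Omega-x$ into maximal intervals of the form $\{a2^j,\dots,(a+1)2^j-1\}$ and taking products. Each length occurs at most once on each side of zero. Thus $x$ has at most $\Lambda^d$ windows per orthant, and $L=(2\Lambda)^d$.

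In both systems, every window lies in one orthant and $Q_J=\{p\in\Omega:J+p\subset\Omega\}$. So $Q_J$ consists of the points whose impulse responses contain genuine data on all of $J$.

For a set $S$ of sample points, define

$$V_x(S)=\operatorname{span}\{\mathbb 1_J\cdot\varphi_p:\ J\in\mathcal J(x),\ p\in S\cap Q_J\},$$

$$e_x(S)=\operatorname{dist}(\varphi_x,V_x(S))^2,\qquad e(S)=\sum_xe_x(S).$$

The error $e(S)$ does not increase when $S$ grows, and $e(\emptyset)=\|A\|^2$.

### 2.2. Randomized error estimator

A *sketch of size* $q$ consists of functions $\zeta_1,\dots,\zeta_q$ on $\Omega+(\Omega-\Omega)$ with independent standard Gaussian values. For a function $v$ on $\Omega-\Omega$, put

$$(Z_xv)[i]=\sum_\xi\zeta_i[x+\xi]\,v[\xi].$$

Each $Z_x$ is a standard Gaussian matrix. Moreover, $(Z_x\varphi_x)[i]=(A^*(\zeta_i|_\Omega))[x]$. As in [1], therefore, $q$ adjoint products sketch all columns at once. Our estimator is

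$$\hat e_x(S)=\min_{v\in V_x(S)}\|Z_x(\varphi_x-v)\|^2.$$

### 2.3. Adaptive algorithm

**Algorithm 1.** The inputs are a window system, an initial set $S_0\subset\Omega$, a positive integer budget $r\ge|S_0|$, and $\varepsilon,\eta$.

1. Draw a sketch $Z$ of size $q_1=4Lr+\lceil64\ln(4N^{r+1}/\eta)\rceil$. Set $S=S_0$ and compute $\varphi_p$ for $p\in S$.
2. Repeat $r-|S_0|$ times: unless all $\hat e_x(S)$ vanish, draw $p$ with probability proportional to $\hat e_p(S)$, compute $\varphi_p$, and add $p$ to $S$.
3. Draw an independent sketch $Z'$ of size $q_2=\lceil5Lr/\varepsilon\rceil+1$. For each $x$, let $v_x$ minimize $\|Z_x'(\varphi_x-v)\|$ over $v\in V_x(S)$.
4. Return $\widetilde A[y,x]=v_x[y-x]$.

### 2.4. Construction cost

The algorithm uses at most $r$ products with $A$, and

$$q=q_1+q_2=O\big(r(L/\varepsilon+\log N)+\log(1/\eta)\big)\tag{2.1}$$

products with $A^*$. The sketches of the basis functions are correlations, which the FFT computes orthant by orthant or window by window, as in Section 3. Each $x$ then has least squares problems with at most $q$ rows and $Lr$ columns, whose factorizations are updated as columns arrive. For both window systems, the remaining work is $O_d(qLrN(Lr+\log N))$.

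## 3. Using the approximation

### 3.1. Orthant windows

Let $w_{p,\Gamma}[x]$ be the coefficient of $\mathbb 1_{\Gamma\cap(\Omega-x)}\cdot\varphi_p$ in $v_x$, or zero if this function is not used. Then

$$\widetilde Af=\sum_\Gamma\sum_{p\in S}(\mathbb 1_\Gamma\cdot\varphi_p)*(w_{p,\Gamma}\cdot f)\quad\text{on }\Omega.$$

This has convolution rank at most $2^dr$. An entry costs $O(r)$ work. A product with $\widetilde A$ or $\widetilde A^*$ costs $O_d(rN\log N)$.

### 3.2. Dyadic windows

Now $\widetilde A$ is a sum, over windows $J$, of expansions with at most $r$ terms, whose kernels are supported in $J$ and whose weights are supported in $I_J$. The total number of terms is large, but most of the convolutions are small.

In one dimension, $x\in I_J$ means that $\Omega-x$ contains $J$ but not its dyadic parent. This confines $x$ to an interval of at most $|J|$ points. Hence, in any dimension, $I_J$ is a box with sides no longer than those of $J$.

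There are at most $\Lambda^d$ window shapes, and the windows of one shape are disjoint subsets of $\Omega-\Omega$. A product with $\widetilde A$ or $\widetilde A^*$ therefore costs $O_d(\Lambda^drN\log N)$. An entry costs $O(r)$ once its window is located.

## 4. Theory

Lemma 1 controls the two sketches, and Lemma 2 compares residuals on nested windows. They lead to Proposition 3, which says that Algorithm 1 competes with any rule that predicts impulse responses from one another with small coefficients. Lemma 4 builds such a rule for polynomials without using data from outside the domain. Lemma 5 connects our comparison class to (1.2). Theorems 6 and 7 then follow.

**Lemma 1.**

(a) *With probability at least $1-\eta/2$, for all $x$ and all $S$ with $|S|<r$,*
$$\tfrac12q_1e_x(S)\le\hat e_x(S)\le\tfrac32q_1e_x(S).$$

(b) *Conditionally on the final set $S$, we have $\mathbb E\|\widetilde A-A\|^2\le(1+\varepsilon/4)\,e(S)$.*

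*Proof.* Fix $x$ and $S$. Let $U$ be an orthonormal basis of $V_x(S)$, with $\nu\le Lr$ columns. Let $u$ be the component of $\varphi_x$ orthogonal to $V_x(S)$. The Gaussian arrays $Z_xU$ and $Z_xu$ are independent. Hence $\hat e_x(S)$ is distributed as $e_x(S)\chi^2_s$, where $s=q_1-\nu\in[3q_1/4,q_1]$.

By [13, Lemma 1], the variable $\chi_s^2$ lies in $[s-2\sqrt{st},\,s+2\sqrt{st}+2t]$ with probability at least $1-2e^{-t}$. For $t=q_1/64$, this interval is contained in $[q_1/2,3q_1/2]$. A union bound over at most $N^{r+1}$ pairs $(x,S)$ proves (a).

Part (b) is the calculation in [4, 11]. We have

$$\|v_x-\varphi_x\|^2=\|u\|^2+\|(Z_x'U)^+Z_x'u\|^2.$$

By the formula for the mean of an inverse Wishart matrix, the last term has expectation $\|u\|^2\nu/(q_2-\nu-1)\le\varepsilon\|u\|^2/4$. Sum over $x$. ∎

Let $P_J(S)$ be the orthogonal projector of $l^2(J)$ onto the orthogonal complement of $\{T[J,p]:p\in S\cap Q_J\}$. Since the windows of $x$ are disjoint,

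$$e_x(S)=\sum_{J\in\mathcal J(x)}T[J,x]^*P_J(S)\,T[J,x].\tag{4.1}$$

**Lemma 2.** *For every window $J$ and every $p\in Q_J$, we have $\|P_J(S)T[J,p]\|^2\le e_p(S)$.*

*Proof.* Choose $J'\in\mathcal J(p)$ containing $J$. Then $Q_{J'}\subset Q_J$. Take the best approximation of $T[J',p]$ by the columns indexed by $S\cap Q_{J'}$, and restrict it to $J$. This shows that $\|P_J(S)T[J,p]\|\le\|P_{J'}(S)T[J',p]\|$. Now use (4.1). ∎

For $b\ge1$, write

$$\rho(b)=32\,b\,\big(1/\varepsilon+\log_2(1/\eta)\big).$$

**Proposition 3.** *Take any window system. For each $x$ and each $J\in\mathcal J(x)$, choose any $c_{J,x}\in l^2(Q_J)$. Suppose that $b\ge1$ and*

$$\sum_{x,\,J\in\mathcal J(x)}\|T[J,x]-T[J,Q_J]\,c_{J,x}\|^2\le a,\qquad\sum_{x,\,J\in\mathcal J(x)}\|c_{J,x}\|^2\le b.$$

*If $r\ge|S_0|+\rho(b)$, then*

$$\mathbb E\|\widetilde A-A\|^2\le(1+\varepsilon/4)^2a+\eta\,e(S_0).$$

*Proof.* Fix a sketch $Z$ for which the inequalities of Lemma 1(a) hold. Let $S_j$ be the sample set after $j$ iterations, and let $\bar e_j=\mathbb E\,e(S_j)$. This sequence is nonincreasing. In bounding its last term, we may assume that all its terms are positive.

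*One iteration.* Fix a window $J$, and write $P=P_J(S_j)$ and $K=T[J,Q_J]$. Suppose that $p\in Q_J$ and $u=PT[J,p]\ne0$. Selecting $p$ replaces $P$ by $P-uu^*/\|u\|^2$. By Lemmas 1(a) and 2, this selection has probability at least

$$\frac{e_p(S_j)}{3e(S_j)}\ge\frac{\|u\|^2}{3e(S_j)}.$$

Other selections leave $P$ unchanged. Thus, in the semidefinite order,

$$\mathbb E[P_J(S_{j+1})\mid S_j]\preceq P-\frac{PKK^*P}{3e(S_j)}.$$

If $e(S_j)=0$, then $PK=0$ by Lemma 2, and we read the quotient as zero.

Put $\bar P_j=\mathbb E\,P_J(S_j)$. For every vector $v$, the Cauchy–Schwarz inequality gives

$$\|K^*\bar P_jv\|^2\le\big(\mathbb E\|K^*Pv\|\big)^2\le\bar e_j\;\mathbb E\,\frac{\|K^*Pv\|^2}{e(S_j)}.$$

Therefore

$$\bar P_{j+1}\preceq\bar P_j-\frac{\bar P_jKK^*\bar P_j}{3\bar e_j}.\tag{4.2}$$

*Many iterations.* If $0\preceq X\preceq Y$, $Y\succ0$ and $H\succeq0$, then

$$X-XHX\preceq(Y^{-1}+H)^{-1}.\tag{4.3}$$

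For $X\succ0$, apply $\mathrm{Id}-G\preceq(\mathrm{Id}+G)^{-1}$ to $G=X^{1/2}HX^{1/2}$. This gives $X-XHX\preceq(X^{-1}+H)^{-1}$, and (4.3) follows because inversion reverses the order. The singular case follows by continuity.

Since $\bar P_0\preceq\mathrm{Id}$, induction with (4.2) and (4.3) gives

$$\bar P_j\preceq(\mathrm{Id}+t_jKK^*)^{-1},\qquad t_j=\sum_{i<j}\frac1{3\bar e_i}.$$

The number $t_j$ is the same for all windows. For $t>0$ we have the ridge regression identity

$$v^*(\mathrm{Id}+tKK^*)^{-1}v=\min_c\big(\|v-Kc\|^2+\|c\|^2/t\big).$$

So (4.1) yields $\bar e_j\le a+b/t_j$ for $j\ge1$. Since $t_{j+s}\ge s/(3\bar e_j)$, we obtain

$$\bar e_{j+s}\le a+\frac{3b}{s}\,\bar e_j\qquad(j\ge0,\ s\ge1).\tag{4.4}$$

Apply (4.4) with $s=\lceil6b\rceil$ a total of $\lceil\log_2(1/\eta)\rceil$ times. The expected error is then at most $2a+\eta e(S_0)$. One more application, with $s=\lceil24b/\varepsilon\rceil$, bounds it by $(1+\varepsilon/4)a+\eta e(S_0)/8$. At most $\rho(b)$ iterations have been used.

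Sketches that violate Lemma 1(a) add at most $\eta e(S_0)/2$ to $\mathbb E\,e(S)$, because $e(S)\le e(S_0)$ always holds. Lemma 1(b) completes the proof, since $\frac54\cdot\frac58<1$. ∎

By (1.4), a prediction at $x$ on the orthant $\Gamma$ may use the points $p\le_\Gamma x$. We therefore need a one-sided substitute for orthogonal projection onto polynomials. Define

$$\kappa_1=2^d-1,\qquad\kappa_M=(1+3/\ln M)^d\quad(M\ge2).$$

**Lemma 4.** *Let $X\subset\Omega$ be a box, $\Gamma$ an orthant, and $m,M$ positive integers. There is a matrix $R$ on $l^2(X)$ such that:*

1. *$R[x,p]=0$ unless $p\le_\Gamma x$;*
2. *$Rf=f$ for every polynomial $f$ of degree less than $m$ in each variable;*
3. *$\|R\|^2\le(M^2m^2\Lambda)^d$;*
4. *$\|\mathrm{Id}-R\|_2\le\kappa_M$.*

*Proof.* First consider one factor of $X$. Number its points $1,2,\dots$ so that $\le_\Gamma$ becomes the usual order. Let $\Pi_\ell$ be the orthogonal projector of $l^2(\{1,\dots,\ell\})$ onto polynomials of degree less than $m$. The endpoint values and norms of the discrete Chebyshev polynomials [16, §2.8] give

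$$\Pi_\ell[\ell,\ell]=\sum_{j=0}^{\min(m,\ell)-1}\frac{2j+1}{\ell}\prod_{i=1}^j\frac{\ell-i}{\ell+i}\le\frac{m^2}{\ell}.\tag{4.5}$$

Let $D$ be the lower triangular matrix whose row $\ell$ is $\delta_\ell-\Pi_\ell\delta_\ell$, extended by zero. Here $\delta_\ell$ is the $\ell$th coordinate vector. Up to scaling, these rows define the recursive residuals of [6].

Each row is orthogonal to the polynomials of degree less than $m$, so $D$ annihilates them. A row with index below $\ell$ is orthogonal to both $\delta_\ell$ and $\Pi_\ell\delta_\ell$. The rows are therefore mutually orthogonal, and each has norm at most one. Hence

$$\|D\|_2\le1,\qquad\|\mathrm{Id}-D\|^2=\sum_\ell\Pi_\ell[\ell,\ell]\le m^2\Lambda.$$

Let $D_i$ be this matrix for the $i$th factor. With $H_M=\sum_{j\le M}1/j$, define

$$\sigma(z)=\frac1{H_M}\sum_{j=1}^M\frac{1-z^j}{j},\qquad R=\bigotimes_{i=1}^d\sigma(D_i).$$

Property 1 holds because each $\sigma(D_i)$ is lower triangular. Property 2 holds because $\sigma(0)=1$. Since $D_i$ is a contraction, $\|\mathrm{Id}-D_i^j\|\le j\|\mathrm{Id}-D_i\|$. So $\|\sigma(D_i)\|\le M\|\mathrm{Id}-D_i\|$, which gives property 3.

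If $M=1$, then $R=\bigotimes_i(\mathrm{Id}-D_i)$. Expanding the product writes $\mathrm{Id}-R$ as a sum of $2^d-1$ contractions, which gives property 4.

Let $M\ge2$. We use the classical inequalities of Young and of Fejér, Jackson and Gronwall [14, Chapter 4]. For all real $t$,

$$\sum_{j=1}^M\frac{\cos jt}{j}\ge-1,\qquad\Big|\sum_{j=1}^M\frac{\sin jt}{j}\Big|\le2.$$

They show that, for $|z|=1$, the value $\sigma(z)$ lies within $\sqrt5/H_M\le3/\ln M$ of the interval $[0,1]$. A product of $d$ such values lies within $\kappa_M-1$ of $[0,1]$. Thus $|1-\prod_i\sigma(z_i)|\le\kappa_M$ whenever all $|z_i|=1$.

By Sz.-Nagy's dilation theorem [17, Chapter I], there are unitaries $U_i$ and isometries $V_i$ with $D_i^j=V_i^*U_i^jV_i$ for all $j\ge0$. So $\mathrm{Id}-R$ is a compression of $\mathrm{Id}-\bigotimes_i\sigma(U_i)$. By the spectral theorem, the latter has norm at most $\kappa_M$. ∎

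**Lemma 5.** *Let $\mathcal G$ be a grid as in [1], with at most $k$ sample points. Then $\beta_{k,m}\le\|F_{\mathcal G}\|$ for all $m\ge1$. If $S$ contains the sample points of $\mathcal G$, then $e(S)\le\|F_{\mathcal G}\|^2$ for both orthant and dyadic windows.*

*Proof.* At each bisection, assign the shared facet to the child with the larger coordinates. This gives disjoint boxes $X_C\subset C$, indexed by the leaf cells, that cover $\Omega$. Each nonempty $X_C$ contains the minimum corner of $C$, so there are at most $k$ of them.

For each orthant $\Gamma$, let $p_{C,\Gamma}$ be the corner of $C$ satisfying $p_{C,\Gamma}\le_\Gamma x$ for all $x\in C$. If $x\in X_C$ and $\xi\in\Gamma\cap(\Omega-x)$, then (1.4) shows that this corner takes part in the maximum (1.2). Therefore

$$|T[\xi,p_{C,\Gamma}]-T[\xi,x]|\le F_{\mathcal G}[x+\xi,x].$$

For the first claim, use the weights $\mathbb 1_{X_C}$ and the kernels $\sum_\Gamma\mathbb 1_\Gamma\cdot\varphi_{p_{C,\Gamma}}$. For the second, note that $p_{C,\Gamma}\in S\cap Q_J$ for every window $J\subset\Gamma$ of $x$. In both cases, square the displayed inequality and sum. ∎

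**Theorem 6.** *Let $A$ be any real operator on $l^2(\Omega)$, and let $k,m,M$ be positive integers. Run Algorithm 1 with orthant windows and*

$$r\ge|S_0|+\rho\big(k(2M^2m^2\Lambda)^d\big).$$

*Then $\widetilde A$ has convolution rank at most $2^dr$, and*

$$\mathbb E\|\widetilde A-A\|^2\le(1+\varepsilon/4)^2\kappa_M^2\,\beta_{k,m}^2+\eta\,e(S_0).$$

*The coefficient of $\beta_{k,m}^2$ is at most $(1+\varepsilon)(2^d-1)^2$ for $M=1$, and at most $1+\varepsilon$ for $M=\lceil e^{30d/\varepsilon}\rceil$. In the latter case, (1.3) holds whenever $S_0$ contains the sample points of $\mathcal G_0$.*

*Proof.* Let $B\in\mathcal B_{k,m}$ be optimal. Put $E=T-T_B$, so that $\|E\|=\beta_{k,m}$. For each box $X$ of the partition of $B$ and each orthant $\Gamma$, take $R$ from Lemma 4. For $x\in X$ and $J=\Gamma\cap(\Omega-x)\ne\emptyset$, let $c_{J,x}$ be row $x$ of $R$. By property 1 and (1.4), it is supported in $Q_J$.

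Fix $\xi\in J$. The function $p\mapsto\sum_j\psi_j[\xi]\omega_j[p]$ is a polynomial on $X$, so $R$ reproduces it. By (1.4), it equals $T_B[\xi,p]$ at all $p\le_\Gamma x$. Hence the contribution of $B$ cancels:

$$T[\xi,x]-T[\xi,Q_J]\,c_{J,x}=\big((\mathrm{Id}-R)E[\xi,X]\big)[x].$$

Square and sum. The left sides total at most

$$\sum_X\sum_\Gamma\sum_{\xi\in\Gamma}\kappa_M^2\|E[\xi,X]\|^2=\kappa_M^2\beta_{k,m}^2.$$

Property 3 gives $\sum\|c_{J,x}\|^2\le2^dk(M^2m^2\Lambda)^d$. Proposition 3 now proves the bound.

For $M=\lceil e^{30d/\varepsilon}\rceil$, we have $\kappa_M^2\le e^{\varepsilon/5}\le1+\varepsilon/4$, and $(1+\varepsilon/4)^3\le1+\varepsilon$. Lemma 5 gives (1.3). ∎

The parameter $M$ enters only the analysis and the budget.

We now turn to dyadic windows. For an operator $B$ and a dyadic window $J$, let $\Pi_J$ be the orthogonal projector of $l^2(Q_J)$ onto the row space of $T_B[J,Q_J]$. Define

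$$\Delta(B)=\sum_J\sum_{x\in I_J}\Pi_J[x,x].$$

**Theorem 7.** *Let $A$ and $B$ be any real operators on $l^2(\Omega)$. Run Algorithm 1 with dyadic windows and*

$$r\ge|S_0|+\rho\big(\max\{1,\,4\Lambda^d\Delta(B)/\varepsilon\}\big).$$

*Then the multilevel approximation of Section 3.2 satisfies*

$$\mathbb E\|\widetilde A-A\|^2\le(1+\varepsilon)\|A-B\|^2+\eta\,e(S_0).$$

*If $B\in\mathcal B_{k,m}$, then $\Delta(B)\le k(2m^2\Lambda^2)^d$.*

*Proof.* Put $E=T-T_B$ and $\theta=\varepsilon/(4\Lambda^d)$. Fix a window $J$. Let the columns of $U$ be an orthonormal basis of the range of $\Pi_J$. Let $\Theta$ be the diagonal matrix with entries $1$ on $I_J$ and $\theta$ on $Q_J\setminus I_J$. The matrix

$$R=U(U^*\Theta U)^{-1}U^*\Theta$$

projects onto that range, orthogonally for the inner product defined by $\Theta$. If the range is trivial, take $R=0$. For $x\in I_J$, let $c_{J,x}$ be row $x$ of $R$.

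For $\xi\in J$, the matrix $\mathrm{Id}-R$ annihilates $T_B[\xi,Q_J]$ and is a contraction in the $\Theta$-norm. Thus

$$\sum_{x\in I_J}\big|T[\xi,x]-T[\xi,Q_J]\,c_{J,x}\big|^2\le\|E[\xi,I_J]\|^2+\theta\|E[\xi,Q_J]\|^2.$$

The sets $J\times I_J$ are disjoint, and each $\xi$ lies in at most $\Lambda^d$ windows. So Proposition 3 applies with $a=(1+\varepsilon/4)\|A-B\|^2$.

To bound the coefficients, let $u_x^*$ be row $x$ of $U$. Since $\Theta^2\preceq\Theta$ and $U^*\Theta U\succeq\theta\,\mathrm{Id}$,

$$\|c_{J,x}\|^2\le u_x^*(U^*\Theta U)^{-1}u_x\le\Pi_J[x,x]/\theta.$$

These bounds sum to $4\Lambda^d\Delta(B)/\varepsilon$, and Proposition 3 gives the error estimate.

Now let $B\in\mathcal B_{k,m}$. Take $x$ in a box $X$ of its partition, and a window $J\subset\Gamma$ of $x$. The box $\{p\in X:p\le_\Gamma x\}$ lies in $Q_J$ and has $x$ as a corner. Let $\ell_i$ be its number of points in direction $i$.

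Every $f$ in the range of $\Pi_J$ is, on this box, a polynomial of degree less than $m$ in each variable. Applying (4.5) in each variable gives $f[x]^2\le\|f\|^2\prod_i(m^2/\ell_i)$. Hence $\Pi_J[x,x]\le\prod_i(m^2/\ell_i)$. The right side sums over $x\in X$ to at most $(m^2\Lambda)^d$. There are at most $k$ boxes, $2^d$ orthants, and $\Lambda^d$ windows of $x$ per orthant. ∎

**Remark (order of approximation).** The first inequality in (1.3) can be much stronger than the second. Take $A=\operatorname{diag}(x_1)$ on a cube, and let $k\le n/2$. On each line in the first direction, a piecewise constant fit with $k$ pieces has squared error at least $(n^3/k^2-n)/12$. So every grid with $k$ points has $\|F_{\mathcal G}\|\ge\beta_{k,1}\ge\|A\|/(3k)$. In contrast, $\beta_{1,2}=0$, and Theorem 6 gives an error exponentially small in $r/\Lambda^d$. The same decay holds whenever the impulse response is a polynomial of fixed degree in the source location.

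**Remark (one window).** Take $\mathcal J(x)=\{\Omega-\Omega\}$ and $S_0=\emptyset$. Let the $c_{J,x}$ be the columns of the projector onto the leading $k$ right singular vectors of $T$. Proposition 3 applies with $b=k$. Thus $\lceil\rho(k)\rceil$ impulse responses compete with the rank-$k$ SVD of $T$, which is the analogue on a box of the optimal expansion in [10]. The sampling part of this case is known [7, 8]. This benchmark also charges for the artificial zeros in $T$, so it can be large even when $A$ is a convolution.

## 5. Hard examples

Let $\gamma_k(A)$ be the infimum of $\|A-B\|$ over all $B$ of convolution rank at most $k$. We now determine, up to logarithms, the cost of competing with $\gamma_k(A)$. In this section the output $\widehat A$ may have any form.

**Theorem 8.** *Let $\Omega=\{0,\dots,n-1\}^d$ and $1\le k\le N$.*

(a) *For every $A$, one can achieve*
$$\mathbb E\|\widehat A-A\|^2\le(1+\varepsilon)\gamma_k(A)^2+\eta\|A\|^2$$
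*with $O_d\big(\sqrt{kN}\,\Lambda^{3d}\varepsilon^{-3}\log(2/\eta)\big)$ products with $A$ and $A^*$.*

(b) *Suppose that a randomized adaptive algorithm uses at most $q$ products and, for some finite $C$, satisfies $\mathbb E\|\widehat A-A\|^2\le C\gamma_k(A)^2+\frac14\|A\|^2$ for all $A$. Then $q\ge\frac12\,4^{-d}\sqrt{kN}$.*

(c) *Let $d\ge2$. Even if $A$ is promised to consist of one term with a $\{0,1\}$-valued weight, achieving $\mathbb E\|\widehat A-A\|^2\le\frac14\|A\|^2$ requires $\Omega_d\big(N^{(d-1)/(2d-1)}\big)$ products.*

*Proof.* (a) Put $\mu=\sqrt{kN}$. Call a dyadic window *small* if $|J|\le\mu$. Call the position $(x+\xi,x)$ small if $\xi$ lies in a small window of $x$.

Suppose that this window has side lengths $h_i$. By maximality, $x_i+\xi_i$ is among the first or last $2h_i$ values of the $i$th coordinate. So each small shape involves at most $4^d\mu$ rows, and all small positions lie in at most $(4\Lambda)^d\mu$ rows. Read these rows with $A^*$.

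Let $A'$ be $A$ with the small positions set to zero. Since $A-A'$ is now known, we can apply $A'$ and its adjoint. For any $B$ of convolution rank at most $k$, define $B'$ in the same way. Then $\|A'-B'\|\le\|A-B\|$.

A small window contributes nothing to $\Delta(B')$, because $T_{B'}[J,x]=0$ for $x\in I_J$. For any other window, $T_{B'}[J,Q_J]=T_B[J,Q_J]$, because no window containing $J$ is small. This matrix has rank at most $k$, so $J$ contributes at most $k$. There are at most $(2\Lambda)^dN/\mu$ such windows. Hence $\Delta(B')\le(2\Lambda)^d\sqrt{kN}$.

Apply Theorem 7 to $A'$ with $S_0=\emptyset$, and add $A-A'$ to the output. Take the infimum over $B$, and count products by (2.1).

(b) We first recall a standard Gaussian argument. Suppose that $A$ vanishes outside a fixed $s_1\times s_2$ submatrix with independent standard Gaussian entries, and let $q\le\min(s_1,s_2)$. Condition on the algorithm's randomness and on its answers. By induction on the queries and rotation invariance, the compression of the submatrix to the orthogonal complements of the left and right queries remains standard Gaussian.

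The mean squared error of any output is therefore at least $(s_1-q)(s_2-q)$. Since $\mathbb E\|A\|^2=s_1s_2$, the guarantee $\mathbb E\|\widehat A-A\|^2\le\frac14\|A\|^2$ on all such inputs forces

$$q\ge\tfrac12\min(s_1,s_2).\tag{5.1}$$

It remains to find a large submatrix on which every choice of entries gives $\gamma_k(A)=0$. Let

$$h=\lceil(kN)^{1/(2d)}\rceil\le n,\qquad\ell=\lfloor n/h\rfloor.$$

The rows are the points of the corner box $Y=\{n-h,\dots,n-1\}^d$. Choose $k$ distinct offsets $o\in\{0,\dots,h-1\}^d$, which is possible because $k\le h^d$. The columns are the points $h\alpha+o$ with $\alpha\in\{0,\dots,\ell-1\}^d$. Let $A$ be any matrix supported on these rows and columns.

Fix an offset $o$, and write $x_\alpha=h\alpha+o$ and $|\alpha|=\sum_i\alpha_i$. The boxes $Y-x_\alpha$ are disjoint. So, for $\tau>0$, we may define

$$\omega[x_\alpha]=\tau^{-|\alpha|},\qquad\psi[y-x_\alpha]=\tau^{|\alpha|}A[y,x_\alpha]\quad(y\in Y),$$

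with all other values zero. In column $x_{\alpha'}$, the resulting one-term operator has the entries

$$\tau^{|\alpha|-|\alpha'|}A[y,x_\alpha]\quad\text{in the rows}\quad y+h(\alpha'-\alpha).\tag{5.2}$$

Such a row belongs to $\Omega$ only if $\alpha'\le\alpha$ in every coordinate. The entries with $\alpha=\alpha'$ reproduce the column of $A$. All the others tend to zero as $\tau\to0$.

Summing over the $k$ offsets gives $\gamma_k(A)=0$. Finally, $s_1=h^d\ge\sqrt{kN}$ and $s_2=k\ell^d\ge kN/(2h)^d\ge4^{-d}\sqrt{kN}$. Apply (5.1).

(c) Use the same construction with one offset and $h=\lceil n^{(d-1)/(2d-1)}\rceil$. Keep only the indices in a largest level set of $|\alpha|$, which has at least $\ell^{d-1}/d$ elements. Distinct indices in a level set are incomparable, so (5.2) has no entries with $\alpha\ne\alpha'$ inside $\Omega$.

We may therefore take $\tau=1$. Then $A$ is exactly one term with a $\{0,1\}$-valued weight. Both $h^d$ and $\ell^{d-1}/d$ are $\Omega_d(N^{(d-1)/(2d-1)})$, and (5.1) applies. ∎

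**Remark.** The linear dependence on $k$ in Theorem 6 is necessary. For $d<k\le N$, every matrix supported on the first $k-d$ columns in lexicographic order lies in $\mathcal B_{k,1}$, because the remaining points split into at most $d$ boxes. By (5.1), the guarantee with $S_0=\emptyset$ and $\eta=1/4$ requires at least $(k-d)/2$ products.

## 6. Conclusions

Random selection of impulse responses, guided by adjoint sketches, competes with the best piecewise polynomial product-convolution expansion on $k$ boxes. In particular, it competes with the bound of [1] on the best grid with $k$ points. For fixed dimension, degree, $\varepsilon$ and $\eta$, the number of products is linear in $k$ and polylogarithmic in $N$. No method can achieve this against unrestricted weights on a cube.

Our results concern the expected Frobenius error in exact arithmetic, and we have not tested the scheme numerically. We do not know the best powers of $\log N$, or whether the orthant scheme attains the factor $1+\varepsilon$ at a cost polynomial in $1/\varepsilon$ when $d\ge2$.
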